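# ON THE MINIMIZATION OF CONVEX QUADRATIC SPLINES IN A BOUNDED NUMBER OF EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-Newton methods with exact line searches minimize a strictly convex quadratic function of $n$ variables in at most $n$ steps. In this work, a termination theorem of the same kind is proved for every convex quadratic spline that is bounded below. In exact arithmetic, a spline with $r$ unknown pieces is minimized exactly with at most $(n+1)r$ exact line searches and $O(n^5r\log^2(2nr))$ evaluations of the function and its gradient. Neither bound depends on conditioning, degeneracy, or the starting point. For a convex sum of a quadratic and $m$ unknown truncated squares, polynomially many calls in $n$ and $m$ suffice.

These results count calls to the function. The arithmetic is shown to be polynomial in $n$ and $r$ when each call also names its piece. Without line searches, no such bound exists: for strictly convex splines with known curvature bounds of ratio $\kappa$, and for fixed $n$ and $r\ge4$, the deterministic worst-case number of evaluations is $\Theta(\log\log\kappa)$.

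## INTRODUCTION

### Background

A differentiable function $\Phi$ on $\mathbf R^n$ is a *quadratic spline with $r$ pieces* if $\mathbf R^n$ is covered by closed convex polyhedra $W_1,\ldots,W_r$ such that $\Phi$ equals a quadratic function $Q_i$ on each $W_i$. We may assume that every $W_i$ has interior points. When $\Phi$ is convex, each $Q_i$ is then convex, and $\nabla\Phi=\nabla Q_i$ on $W_i$.

Li and Swetits [12, 13] used such functions to remove the constraints from quadratic programs. Let $A$ be symmetric positive definite, let $0<\alpha<1/\|A\|$, and set $E=I-\alpha A$ and $h=\alpha b$. The minimizer of $\frac12x^TAx-b^Tx$ subject to $\ell\le x\le u$ is the unconstrained minimizer of

$$\Phi(x)=\tfrac12x^T(E-E^2)x-x^TEh+\tfrac12\|(\ell-Ex-h)_+\|^2+\tfrac12\|(Ex+h-u)_+\|^2. \tag{1.1}$$

For a single strictly convex quadratic, conjugate gradient and quasi-Newton methods terminate within $n$ exact line searches, however poorly the problem is conditioned [3, 6]. It is natural to ask for the same behavior on a spline.

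Li [11] studied a conjugate gradient method for strictly convex splines, and Thomas [20] studied the BFGS method with a restart at each change of polyhedron. Both obtained finite termination under a nondegeneracy assumption. The iteration count in [20, Theorem 3.10] is $k_0+n+1$, where $k_0$ is the number of iterations spent in reaching the polyhedron that contains the solution. No bound on $k_0$ in terms of $n$ and $r$ is given. In the tests with 100 variables and a tight tolerance, 45 of 48 problems reached the iteration limit [20, Tables 7–9].

Other approaches use more information or give bounds that depend on the data. Finite Newton methods [13, 15] use the Hessians of the pieces, and the path-following method of Katzenelson [8] also uses their boundaries. Exact cutting-plane methods for general convex functions depend on the encoding length of the solution [7]. Recent first-order methods for functions with unknown smooth pieces give approximate solutions at rates that depend on a condition number [14]. Kelley's method [9] needs neither the partition nor a condition number, but its finite bound concerns piecewise linear functions. We know of no earlier bound in terms of $n$ and $r$ alone for a general convex quadratic spline whose partition is unknown.

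### Calls to an Unknown Spline

Throughout this work, $\Phi$ is a convex quadratic spline that is bounded below, and arithmetic is exact. The Frank–Wolfe theorem [4] states that a quadratic function bounded below on a nonempty polyhedron attains its minimum there. It follows that $\Phi$ attains its minimum on every affine subspace.

An algorithm is deterministic and has access to $\Phi$ through two kinds of calls.

- An *evaluation* at $x$ returns $\Phi(x)$ and $\nabla\Phi(x)$.
- An *exact line search* on a given line returns some minimizer $x$ of $\Phi$ on that line, together with $\Phi(x)$ and $\nabla\Phi(x)$.

Theorem 3.7 shows that $(n+1)r$ line searches and $O(n^5r\log^2(2nr))$ evaluations produce an exact minimizer. The algorithm is not told the polyhedra, the quadratics, or $r$. Strict convexity and nondegeneracy are not assumed.

The number of pieces can be exponential; it can be $3^n$ in (1.1). Theorem 3.8 replaces it by the number of unknown parameters when the pieces are known rational expressions in those parameters. In particular, polynomially many calls in $n$ minimize (1.1) with all of its data unknown. This bounds calls only, and does not give a strongly polynomial algorithm for quadratic programming.

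Theorems 3.10 and 4.1 show that, with known positive curvature bounds and without line searches, the dependence on the condition number is doubly logarithmic. Theorem 4.2 shows that the dependence on $r$ in Theorem 3.7 is optimal up to logarithmic factors, already for $n=2$.

### Example

The difficulty is visible in one variable. For $\kappa\ge5$ and $1/(\kappa-1)\le\epsilon<1$, let

$$\Phi_\epsilon(x)=\frac{x^2}2-x+\frac{\kappa-1}{6}\Big[3(x-\epsilon)_+^2-3(x-2\epsilon)_+^2+(x-3\epsilon)_+^2\Big]. \tag{1.2}$$

This spline has four pieces, whose second derivatives lie in $[1,\kappa]$. Since $\Phi_\epsilon'(\epsilon)<0<\Phi_\epsilon'(2\epsilon)$, its minimizer lies in $(\epsilon,2\epsilon)$.

The expression in brackets equals $0$ for $x\le\epsilon$ and $x^2$ for $x\ge3\epsilon$. Thus the two outer quadratics carry no information about $\epsilon$. An algorithm may know both of them exactly and still be unable to find the thin pieces between them. In one variable a line search settles the matter. In several variables we must decide which line to search.

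## ALGORITHM

### Quasi-Newton Models

Fix $\mu\ge0$ such that $\nabla^2Q_i-\mu I$ is positive semidefinite for every $i$. The choice $\mu=0$ is always available, and we use it everywhere except in Theorem 3.10.

A *model* is a quadratic function $q$ for which $\nabla^2q-\mu I$ is positive semidefinite. We say that $q$ *predicts* $x$ if

$$q(x)=\Phi(x)\quad\text{and}\quad\nabla q(x)=\nabla\Phi(x).$$

Given a finite nonempty set $\mathcal Q$ of models, we call $x$ *decisive* if $\nabla\Phi(x)=0$ or if no member of $\mathcal Q$ predicts $x$. The main part of the algorithm is a procedure SEARCH that finds a decisive point. As in Kelley's method, each round either solves the problem or reveals something new.

The models have the form

$$q(x)=\Phi(x_0)+\nabla\Phi(x_0)^T(x-x_0)+\tfrac12(x-x_0)^TB(x-x_0). \tag{2.1}$$

The *initial model at $x_0$* has $B=\mu I$. To *update* $q$ at a point $x$, set $s=x-x_0$ and $w=\nabla\Phi(x)-\nabla q(x)$. Provided $w^Ts>0$, keep $x_0$ and replace $B$ by

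$$B+\frac{ww^T}{w^Ts}. \tag{2.2}$$

This is the symmetric rank-one formula [2]. The idea of keeping a separate matrix for each piece is due to Kojima and Shindo [10].

### Slices

For $q\in\mathcal Q$, let

$$N_q=\ker\nabla^2q,\qquad N_q^0=\{z\in N_q:\nabla q(0)^Tz=0\}.$$

Choose a basis $d_1,\ldots,d_n$ so that the subspaces $V_k=\operatorname{span}\{d_1,\ldots,d_k\}$, with $V_0=\{0\}$, satisfy

$$\dim(V_k+N)=\min\{n,\ k+\dim N\} \tag{2.3}$$

whenever $N$ is $\{0\}$, some $N_q$, or some $N_q^0$. It suffices to take $d_k$ outside those of the finitely many subspaces $V_{k-1}+N$ that are proper.

A *$k$-slice* is a translate of $V_k$. Let $\mathcal Q_k$ be the set of models that are strictly convex on $V_k$, with $\mathcal Q_0=\mathcal Q$. Each $q\in\mathcal Q_k$ has a unique minimizer $y_q(S)$ on a $k$-slice $S$. We call $S$ *solved* if some $q\in\mathcal Q_k$ predicts $y_q(S)$. In that case $y_q(S)$ also minimizes $\Phi$ on $S$.

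For $k\ge1$, a $k$-slice $S=z+V_k$ is the union of the $(k-1)$-slices

$$S(t)=z+td_k+V_{k-1},\qquad t\in\mathbf R.$$

For $q\in\mathcal Q_{k-1}$, write

$$y_q(t)=y_q(S(t)),\qquad \varphi_q(t)=q(y_q(t)).$$

The map $t\mapsto y_q(t)$ is affine. It traces a line in $S$ whose direction belongs to $d_k+V_{k-1}$, and $\varphi_q$ is a convex quadratic function of $t$. This is the conjugate direction obtained from parallel subspaces, as in Powell [18].

We associate with $S$ a finite list $\mathcal L\subset\mathbf R$. It consists of $0$ and, for each $q\in\mathcal Q_{k-1}$ with $\varphi_q$ nonconstant, the real solutions of

$$\varphi_q'(t)=0\qquad\text{or}\qquad\varphi_q(t)=\min_{\tau\in\mathbf R}p(y_q(\tau)). \tag{2.4}$$

Here $p$ ranges over the models for which the minimum exists. Forming $\mathcal L$ requires no calls. If $K=|\mathcal Q|$, then

$$|\mathcal L|\le1+K+2K^2\le4K^2.$$

### Implementation

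A *centerpoint* of a finite nonempty subset $Y$ of a $k$-slice $S$ is a point $c\in S$ such that every closed half-space of $S$ containing $c$ contains at least $|Y|/(k+1)$ points of $Y$. The following procedure uses centerpoint cuts (see [1]) to decide whether a slice is solved.

**TEST$(S)$**, for a $k$-slice $S$.

1. Set $Y:=\{y_q(S):q\in\mathcal Q_k\}$.
2. If $Y$ is empty, report *unsolved*. Otherwise evaluate at a centerpoint $c$ of $Y$.
3. If $\nabla\Phi(c)\perp V_k$, report *solved*, together with $c$ and a model that predicts $c$. Otherwise delete from $Y$ every $y$ with $\nabla\Phi(c)^T(y-c)\ge0$, and go to step 2.

The procedure SEARCH bisects among parallel slices, in the manner of Megiddo's multidimensional search [16]. **It stops as soon as any call, including a call inside TEST, produces a decisive point, and it returns that point.**

**SEARCH$(\mathcal Q)$.**

1. Choose a basis satisfying (2.3). Set $S:=\mathbf R^n$ and $k:=n$, and run TEST$(S)$.
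2. Form the list $\mathcal L$ for $S$, and set $a:=-\infty$, $b:=+\infty$. While $\mathcal L\cap(a,b)$ is nonempty, take a median element $t$ and run TEST$(S(t))$.
   - If the report is *unsolved*, set $S:=S(t)$ and $k:=k-1$, and begin step 2 again.
   - If the report is *solved*, with point $c_t$, put $\sigma(t)=d_k^T\nabla\Phi(c_t)$. Set $a:=t$ if $\sigma(t)<0$, and $b:=t$ if $\sigma(t)>0$.
3. If only one of $a,b$ is finite, select it. Otherwise run TEST$(S(t))$ with $t=(a+b)/2$, and treat a report of *unsolved* as in step 2. On a report of *solved*, select $a$ if $\sigma(t)>0$, and $b$ if $\sigma(t)<0$.
4. Let $q$ be the model reported at the selected endpoint. Perform an exact line search on $\{y_q(t):t\in\mathbf R\}$.

The complete algorithm begins by evaluating at an arbitrary point. It *records* that point and lets $\mathcal Q$ consist of the initial model there. It then repeats the following round.

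> Run SEARCH$(\mathcal Q)$ to obtain $x$. If $\nabla\Phi(x)=0$, stop. Otherwise record $x$ and add the initial model at $x$ to $\mathcal Q$. For each earlier model that has had fewer than $n$ updates and satisfies $w^Ts>0$, also add its update at $x$. Retain all earlier models.

We update every eligible model because we do not know which recorded points share a polyhedron.

## CONVERGENCE

We first show that SEARCH is well defined and always finds a decisive point. We then bound the number of rounds. The existence of the points used in TEST is classical.

THEOREM 3.1 (Rado [19]). *Every finite nonempty subset of a $k$-dimensional real affine space has a centerpoint.*

The next lemma explains the choice of basis. It allows us to dispense with strict convexity.

LEMMA 3.2. *Suppose that $x$ minimizes $\Phi$ on a $k$-slice $S$, that $q\in\mathcal Q$ predicts $x$, and that $\nabla\Phi(x)\ne0$. Then $q\in\mathcal Q_k$ and $x=y_q(S)$. In particular, $S$ is solved.*

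*Proof.* We have $\nabla q(x)\perp V_k$. For $z\in N_q$ we also have $\nabla q(x)^Tz=\nabla q(0)^Tz$. Hence

$$V_k\cap N_q=V_k\cap N_q^0.$$

Suppose that this subspace is nonzero. By (2.3), $V_k+N_q^0=\mathbf R^n$. Since $\nabla q(x)$ is orthogonal to both summands, it is zero, contrary to the hypothesis.

Thus $V_k\cap N_q=\{0\}$. It follows that $q$ is strictly convex on $V_k$, and its stationary point $x$ on $S$ is $y_q(S)$. ∎

LEMMA 3.3. *On a $k$-slice, TEST makes at most $1+(k+1)\ln K$ evaluations. Unless it produces a decisive point, its report is correct. It never reports that a $0$-slice is unsolved.*

*Proof.* Suppose that no decisive point occurs. If $\nabla\Phi(c)\perp V_k$, then $c$ minimizes $\Phi$ on $S$, and Lemma 3.2 shows that $S$ is solved.

Otherwise $c$ is not a minimizer on $S$. Every deleted point $y$ satisfies $\Phi(y)\ge\Phi(c)$ by convexity, so no minimizer is deleted. Hence $Y$ can become empty only if $S$ is unsolved. When $k=0$, the set $Y$ is initially nonempty and the orthogonality condition holds at the first evaluation.

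After $j$ deletion steps, at most $Ke^{-j/(k+1)}$ points remain. A further evaluation is made only if this quantity is at least $1$, which gives the bound. ∎

LEMMA 3.4. *As long as SEARCH has not returned, the slice $S$ in steps 2–4 is unsolved and has dimension $k\ge1$. Let $x^*\in S(t^*)$ minimize $\Phi$ on $S$. Whenever $S(t)$ is reported solved, we have $\sigma(t)\ne0$ and*

$$0\le\Phi(c_t)-\Phi(x^*)<\sigma(t)(t-t^*). \tag{3.1}$$

*Proof.* A report of *solved* in step 1 would require a zero gradient, at which SEARCH would already have returned. Thus $\mathbf R^n$ is unsolved. Each later slice $S$ has been reported unsolved, so the first assertion follows from Lemma 3.3.

We have $\nabla\Phi(c_t)\perp V_{k-1}$. If $\sigma(t)=0$, then $c_t$ minimizes $\Phi$ on $S$. Lemma 3.2 would then make $S$ solved. Hence $\sigma(t)\ne0$.

By convexity,

$$\Phi(x^*)\ge\Phi(c_t)+\nabla\Phi(c_t)^T(x^*-c_t)=\Phi(c_t)+\sigma(t)(t^*-t).$$

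If equality held, $x^*$ would minimize $\Phi(x)-\nabla\Phi(c_t)^Tx$ on $\mathbf R^n$. This would give $\nabla\Phi(x^*)=\nabla\Phi(c_t)$, which is impossible because $d_k^T\nabla\Phi(x^*)=0$. ∎

We now come to the main step. The value returned by the line search is converted into a step length, much as a target value is in Polyak's rule [17]. The point of the construction is that, if the line search result is predicted, this step must end at a member of the list $\mathcal L$, which was fixed before the bisection began.

LEMMA 3.5. *If SEARCH reaches step 4, the line search produces a decisive point.*

*Proof.* By (3.1), the bisection maintains $a<t^*<b$. It ends with

$$\mathcal L\cap(a,b)=\emptyset. \tag{3.2}$$

At least one endpoint is finite, since $\mathcal L$ is nonempty. Reversing the sign of $t$ if necessary, we may assume that $a$ is selected. Then either $b=+\infty$, or (3.1) at the midpoint gives $t^*<(a+b)/2$. In both cases,

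$$a+2(t^*-a)<b. \tag{3.3}$$

Put $\gamma=-\sigma(a)>0$. By Lemma 3.2, the reported model $q$ belongs to $\mathcal Q_{k-1}$ and $c_a=y_q(a)$. At $t=a$, the functions $\varphi_q(t)$ and $\Phi(y_q(t))$ both have value $\Phi(c_a)$ and derivative $-\gamma$.

Let $\bar x$ be the point returned by the line search. The line lies in $S$, and $\Phi$ decreases along it from $c_a$. Therefore

$$\Phi(x^*)\le\Phi(\bar x)<\Phi(c_a). \tag{3.4}$$

Suppose that a model $p$ predicts $\bar x$. Then $\bar x$ is a stationary point of the convex function $p$ on the line, so

$$\Phi(\bar x)=\min_{\tau}p(y_q(\tau)).$$

Let $\bar t$ be the least $t>a$ at which either $\varphi_q'(t)=0$ or $\varphi_q(t)=\Phi(\bar x)$. Such a number exists, because a convex quadratic with negative derivative at $a$ either has a stationary point to the right of $a$ or decreases without bound. By (2.4), $\bar t\in\mathcal L$.

On $[a,\bar t]$, the derivative $\varphi_q'$ is affine and nonpositive, and it equals $-\gamma$ at $a$. Also $\varphi_q(\bar t)\ge\Phi(\bar x)$. Using (3.4) and (3.1), we obtain

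$$\frac\gamma2(\bar t-a)\le\varphi_q(a)-\varphi_q(\bar t)\le\Phi(c_a)-\Phi(x^*)<\gamma(t^*-a).$$

With (3.3), this gives $a<\bar t<b$, contradicting (3.2). Hence no model predicts $\bar x$. ∎

LEMMA 3.6. *For any set of $K\ge1$ models, SEARCH returns a decisive point after at most one line search and $O(n^2\log^2(2K))$ evaluations.*

*Proof.* For each value of $k$, steps 2 and 3 run TEST at most

$$2+\log_2|\mathcal L|\le4+2\log_2K$$

times. After this, SEARCH has returned, reduced $k$, or reached step 4. There are at most $n$ values of $k$ by Lemma 3.4. The conclusion follows from Lemmas 3.3 and 3.5. ∎

THEOREM 3.7. *Let $\Phi$ be a convex quadratic spline on $\mathbf R^n$ that is bounded below and has $r$ pieces.*

(a) *The algorithm finds an exact minimizer with at most $(n+1)r$ exact line searches and $O(n^5r\log^2(2nr))$ evaluations. The implied constant is absolute.*

(b) *Suppose that each call also returns the index of a polyhedron $W_i$ containing its point. Then a minimizer can be found with at most $(n+1)r$ exact line searches, $O(n^2r^2\log(2r))$ evaluations, and polynomially many arithmetic operations, comparisons, and square roots in $n$ and $r$.*

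*Proof.* Assign each recorded point to one polyhedron containing it. Let $x_0,x_1,\ldots$ be the points assigned to $W_i$, in the order recorded. Let $q_0$ be the initial model at $x_0$, and let $q_j$ be the update of $q_{j-1}$ at $x_j$.

We claim that $q_j$ is added to $\mathcal Q$ when $x_j$ is recorded, and that

$$Q_i(x)-q_j(x)=\tfrac12(x-x_0)^TM_j(x-x_0), \tag{3.5}$$

where $M_j$ is positive semidefinite of rank at most $n-j$. For $j=0$ this holds with $M_0=\nabla^2Q_i-\mu I$.

Assume the claim for $j$, and suppose that $x_{j+1}$ is recorded. Then $q_j$ does not predict $x_{j+1}$. With $s=x_{j+1}-x_0$, equation (3.5) shows that $w=M_js\ne0$. Hence $j<n$ and $w^Ts>0$, so the update is made. It gives

$$M_{j+1}=M_j-\frac{M_jss^TM_j}{s^TM_js}.$$

This matrix is positive semidefinite by the Cauchy–Schwarz inequality. Its kernel contains both $\ker M_j$ and the vector $s\notin\ker M_j$. The claim follows.

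Thus at most $n+1$ points are assigned to each polyhedron. One point is recorded at the start, and one in every round except the last. There are therefore at most $(n+1)r$ rounds, and the last returns a point with zero gradient.

Each model is determined by a subsequence of at most $n+1$ recorded points. Hence

$$K\le\big((n+1)r+1\big)^{n+1},\qquad \log(2K)=O(n\log(2nr)). \tag{3.6}$$

Lemma 3.6 now proves (a).

For (b), assign each recorded point according to its reported index, and keep only the latest model $q_j$ for each index. The bound on the number of rounds is unchanged, and now $K\le r$. In TEST, take $c$ to be any member of $Y$. The reports remain correct, and each deletion step removes at least $c$. Thus TEST needs at most $r$ evaluations, and it is run $O(n\log(2r))$ times per round.

Each basis vector can be found among the vectors $(1,j,\ldots,j^{n-1})^T$ with $1\le j\le(2r+1)n$, since a proper subspace contains at most $n-1$ of them. The remaining work consists of linear algebra in dimension $n$, solving the quadratic equations (2.4), and sorting. ∎

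Lemma 3.6 depends only logarithmically on the number of models. This allows us to treat splines with very many pieces but few parameters.

A *family of size $(D,R,\Delta)$*, where $D,R,\Delta\ge1$, is a list of $R$ formulas

$$\frac{P_j(\theta,x)}{G_j(\theta)},\qquad j=1,\ldots,R.$$

Here $P_j$ and $G_j$ are real polynomials of degree at most $\Delta$ in $\theta\in\mathbf R^D$, and $P_j$ has degree at most two in $x$. A spline *belongs to the family* if there is a single $\theta^*$ such that each of its quadratics $Q_i$ equals $P_j(\theta^*,\cdot)/G_j(\theta^*)$ for some $j$ with $G_j(\theta^*)\ne0$.

We use Bézout's inequality in the following form [5]. Let $Z\subset\mathbf C^D$ be an irreducible variety, and let $F$ be a polynomial of degree at most $\Delta$ that does not vanish identically on $Z$. Then each irreducible component of $Z\cap\{F=0\}$ has dimension $\dim Z-1$, and their degrees sum to at most $\Delta\deg Z$.

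THEOREM 3.8. *For each family of size $(D,R,\Delta)$, there is an algorithm that finds an exact minimizer of every convex quadratic spline that belongs to the family and is bounded below. Without knowledge of $\theta^*$, it uses at most $D+1$ exact line searches and $O(n^2D^3\log^2(2R\Delta))$ evaluations.*

*Proof.* We maintain a finite list of irreducible varieties whose union contains $\theta^*$. Initially the list consists of $\mathbf C^D$.

For each listed variety $Z$ and each formula $j$, choose if possible a real point $\theta_{Z,j}\in Z$ at which that formula is defined and is a model. Let $\mathcal Q$ be the set of models so obtained. Such a choice is possible whenever $\theta^*\in Z$ and formula $j$ gives a piece of $\Phi$ at $\theta^*$. In particular, $\mathcal Q$ is nonempty.

Run SEARCH$(\mathcal Q)$, and suppose that the returned point $\bar x$ is not a minimizer. No model predicts $\bar x$. Thus, for each chosen pair $(Z,j)$, at least one of the polynomials

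$$P_j(\theta,\bar x)-\Phi(\bar x)G_j(\theta),\qquad
\frac{\partial P_j}{\partial x_l}(\theta,\bar x)-\frac{\partial\Phi}{\partial x_l}(\bar x)G_j(\theta)\quad(1\le l\le n)$$

is nonzero at $\theta_{Z,j}$. Call it $F_{Z,j}$. Replace the list by the irreducible components of all the sets $Z\cap\{F_{Z,j}=0\}$.

The new list still covers $\theta^*$. Indeed, take $Z$ containing $\theta^*$, and take a formula $j$ giving the piece on a polyhedron that contains $\bar x$. All the displayed polynomials vanish at $\theta^*$ for this $j$.

After $s$ replacements, every listed variety has dimension $D-s$, and their degrees sum to at most $(R\Delta)^s$. A replacement in round $D+1$ would leave the list empty, which is impossible. Hence a minimizer is found within $D+1$ rounds. In every round $K\le R(R\Delta)^D$, and Lemma 3.6 gives the bounds. ∎

COROLLARY 3.9. *Let $m$ be known, and suppose that $\Phi$ has one of the following forms, with all coefficients unknown.*

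(a) *$\Phi(x)=Q(x)+\sum_{i=1}^m c_i(a_i^Tx-b_i)_+^2$, where $Q$ is quadratic, the $c_i$ have either sign, and $\Phi$ is convex and bounded below.*

(b) *$\Phi(x)=\min\{Q(x,y):y\in\mathbf R^m,\ y\ge0\}$, where $Q$ is a strictly convex quadratic function.*

*Then $\Phi$ can be minimized exactly with $O((n+m)^2)$ exact line searches and polynomially many evaluations in $n$ and $m$. For* (1.1), *$O(n^2)$ line searches and $O(n^{10})$ evaluations suffice.*

*Proof.* Take the coefficients as parameters, so that $D=O((n+m)^2)$.

In (a), there is one formula for each set of active terms. Thus $R=2^m$ and $\Delta=3$. The spline (1.1) has this form with $m\le2n$.

In (b), the optimality conditions show that the unique minimizer $y(x)$ is continuous and piecewise affine. Hence $\Phi$ is a convex quadratic spline, bounded below, with gradient $\nabla_xQ(x,y(x))$. Each piece is obtained by setting some components of $y$ to zero and minimizing freely over the others. Cramer's rule gives $R=2^m$ formulas with $\Delta\le m+1$. ∎

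We next replace the line search by a search over scales.

THEOREM 3.10. *Let $\Phi$ be a convex quadratic spline on $\mathbf R^n$ with $r$ pieces. Suppose that the eigenvalues of every $\nabla^2Q_i$ lie in a known interval $[\mu,\kappa\mu]$, where $\mu>0$ and $\kappa\ge4$. Put $\lambda=\log_2(2nr)$. Then the exact minimizer can be found with no line searches and*

$$O\big(n^4r\lambda\,(n\lambda+\log\log\kappa)\big)$$

*evaluations.*

*Proof.* Use this value of $\mu$ in the definition of a model. The standard basis satisfies (2.3). Since the direction of each line $y_q(t)$ has $k$th component $1$, we have $\varphi_q''\ge\mu$.

We change the list used in SEARCH. Let $\mathcal C$ consist of the zeros of all the $\varphi_q'$, together with the zeros of all the differences $\varphi_p-\varphi_q$ that do not vanish identically. Form $\mathcal L$ by adding to $\mathcal C$, between any two consecutive members $a_0<b_0$, the points

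$$a_0+(3/4)^j(b_0-a_0),\qquad b_0-(3/4)^j(b_0-a_0),\qquad 1\le j\le1+\log_{4/3}\kappa. \tag{3.7}$$

Then $|\mathcal L|=O(K^2\log\kappa)$. Lemmas 3.2–3.4 do not depend on the choice of list. We claim that step 3 is never reached.

Suppose instead that the bisection ends with (3.2). If $a$ is finite and $q$ is its reported model, the zero of $\varphi_q'$ is a member of $\mathcal L$ to the right of $a$. Thus $b$ is finite. The converse holds by symmetry, so both endpoints are finite.

Let $q$ and $p$ be the models reported at $a$ and $b$. Let $a_0<b_0$ be the consecutive members of $\mathcal C$ with $[a,b]\subset[a_0,b_0]$. Put

$$\gamma=-\varphi_q'(a)>0,\qquad\beta=\varphi_p'(b)>0,\qquad\delta=b-a.$$

The zero of $\varphi_q'$ is at least $b_0$, and that of $\varphi_p'$ is at most $a_0$. In particular, $\varphi_p\ne\varphi_q$, and their difference has no zero in $(a_0,b_0)$. Reversing the sign of $t$ and exchanging the endpoints if necessary, assume that $\varphi_p\ge\varphi_q$ on $[a_0,b_0]$. Set $e=a-a_0$.

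Convexity of $\Phi$ gives $\varphi_p(b)-\varphi_q(a)\le\beta\delta$. Convexity of $\varphi_q$ gives $\varphi_q(a)-\varphi_q(b)\le\gamma\delta$. On the other hand, the signs of the two affine derivatives on $[a_0,b_0]$ give

$$\varphi_p(b)-\varphi_p(a_0)\ge\tfrac12\beta e,\qquad \varphi_q(a_0)-\varphi_q(b)\ge\gamma e.$$

Combining these inequalities, we obtain

$$\tfrac12(\gamma+\beta)e\le\varphi_p(b)-\varphi_q(b)\le(\gamma+\beta)\delta.$$

Hence $e\le2\delta$.

Next, $\gamma\ge\mu(b_0-a)$ and $\beta\ge\mu(b-a_0)$, so $\gamma+\beta\ge\mu(b_0-a_0)$. The gradient of $\Phi$ has Lipschitz constant $\kappa\mu$. Since $c_a$ and $c_b$ minimize $\Phi$ on their slices,

$$\begin{aligned}
\Phi(c_b)&\le\Phi(c_a+\delta d_k)\le\Phi(c_a)-\gamma\delta+\tfrac12\kappa\mu\delta^2,\\
\Phi(c_a)&\le\Phi(c_b-\delta d_k)\le\Phi(c_b)-\beta\delta+\tfrac12\kappa\mu\delta^2.
\end{aligned}$$

Adding gives $\gamma+\beta\le\kappa\mu\delta$. Therefore $\delta\ge(b_0-a_0)/\kappa$.

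Let $j$ be the least positive integer with $(3/4)^j(b_0-a_0)<e+\delta$. Then $(3/4)^{j-1}(b_0-a_0)\ge e+\delta$, so $j$ is in the range specified in (3.7). Moreover,

$$e<\tfrac34(e+\delta)\le(3/4)^j(b_0-a_0)<e+\delta.$$

Thus a point of (3.7) lies in $(a,b)$. This contradicts (3.2) and proves the claim.

It follows that SEARCH returns without a line search, after

$$O\big(n^2\log(2K)\,(\log(2K)+\log\log\kappa)\big)$$

evaluations. The proof of Theorem 3.7 still bounds the number of rounds by $(n+1)r$ and gives (3.6). ∎

## LOWER BOUNDS

### Example Problem Revisited

The splines (1.2) show that the dependence on $\kappa$ in Theorem 3.10 is unavoidable.

THEOREM 4.1. *Let $\kappa\ge5$. Suppose that an algorithm uses no line searches and at most $T$ evaluations, and exactly minimizes every quadratic spline on $\mathbf R$ with at most four pieces and second derivatives in $[1,\kappa]$. Then*

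$$T\ge\log_2\lfloor\log_4(\kappa-1)\rfloor-1.$$

*Proof.* Let $J=\lfloor\log_4(\kappa-1)\rfloor$, and take $\epsilon_j=4^{-j}$ for $1\le j\le J$. The intervals $I_j=[\epsilon_j,3\epsilon_j]$ are disjoint.

Consider all runs in which each evaluation is answered from one of the two outer quadratics of (1.2), stopping any run that requests more than $T$ evaluations. These runs form a binary tree. Together they contain at most $2^{T+1}-1$ evaluation points and output points.

If $2^{T+1}-1<J$, some $I_j$ contains none of these points. The run on $\Phi_{\epsilon_j}$ then follows the tree and cannot output a point of $I_j$. But $I_j$ contains the minimizer. Hence $2^{T+1}-1\ge J$. ∎

Adding $\frac12(x_2^2+\cdots+x_n^2)$ gives the same bound in every dimension. Together with Theorem 3.10, this proves that the worst-case number of evaluations is $\Theta(\log\log\kappa)$ as $\kappa\to\infty$, for fixed $n$ and $r\ge4$.

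### The Number of Pieces

Even with line searches, the number of calls must grow linearly with $r$. The proof is a resisting-oracle argument of the usual kind.

THEOREM 4.2. *Let $r\ge48$. An algorithm that exactly minimizes every convex quadratic spline on $\mathbf R^2$ that is bounded below and has at most $r$ pieces must make more than $r/24-2$ calls in the worst case.*

*Proof.* For a function $g$ that is the maximum of $N$ affine functions and has bounded level sets, let

$$\Phi_g(x)=\min_p\Big\{g(p)+\tfrac12\|x-p\|^2\Big\}.$$

This Moreau envelope is convex and differentiable, and has the same minimizers as $g$. The minimizing point $p$ is characterized by $x-p\in\partial g(p)$. Consequently, $\Phi_g$ is a quadratic spline with one polyhedron for each region, edge, and vertex of the planar subdivision defined by $g$. By Euler's formula, there are at most $6N$ of these.

Start with $g_0(x)=\|x\|_\infty$. We answer the $t$th call using $\Phi_{g_t}$. Let $x_t$ be the point of that answer, and let $p_t$ be the associated minimizing point. We maintain

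$$g_t(p_s)>\min g_t\qquad(s\le t). \tag{4.1}$$

Let $X_t$ be the point or line specified in the $t$th call. Choose $c>\min g_{t-1}$ with $c<g_{t-1}(p_s)$ for all $s<t$. The set $\{g_{t-1}<c\}$ is open and nonempty, so it contains a point $z\notin X_t$. Put

$$g_t(x)=\max\{g_{t-1}(x),\ c+\epsilon\|x-z\|_\infty\},$$

where $0<\epsilon<\operatorname{dist}(z,X_t)$ is so small that the values at the earlier points $p_s$ are unchanged.

The unique minimizer of $g_t$ is $z$, and every subgradient there has norm at most $\epsilon$. Hence $p_t\ne z$, which establishes (4.1).

Every later function dominates $g_t$ and agrees with it at $p_t$. Its envelope therefore dominates $\Phi_{g_t}$ and agrees with it at $x_t$. Thus the value and gradient at $x_t$ remain correct, and $x_t$ remains a minimizer on $X_t$.

If the algorithm stops after $T$ calls, treat its output as $X_{T+1}$. The spline $\Phi_{g_{T+1}}$ is consistent with all the answers, but the output is not its minimizer. This spline has at most $24(T+2)$ pieces, so a correct algorithm cannot stop with $T\le r/24-2$. If it requests more calls than this, it does so on the spline constructed up to that request, which has at most $r$ pieces. ∎

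## CONCLUSIONS

For convex quadratic splines that are bounded below, exact line searches remove the effect of both conditioning and degeneracy on the number of calls. The bound of $n+1$ line searches per polyhedron holds for the entire computation, including the search for the polyhedron that contains a solution. With known curvature bounds and no line searches, degeneracy still has no effect, while conditioning contributes a factor of order $\log\log\kappa$.

The algorithm differs from restarted BFGS in two ways. It retains the information gathered on a polyhedron after leaving it, and it chooses each line so that the search must produce either a minimizer or new information. We make no claim that BFGS itself satisfies these bounds, and we have carried out no numerical tests.

### Directions of Future Research

**Arithmetic Cost.** Theorems 3.7(a), 3.8, and 3.10 may use exponentially many models. It remains to be decided whether the polynomial arithmetic bound of Theorem 3.7(b) can be obtained when the calls do not identify their polyhedra.

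**Dependence on the Dimension.** The factor $n^5$ is unlikely to be necessary. We do not know whether $O(n+r)$ calls in total suffice.

**Function Values.** Lemma 3.5 uses the value returned by the line search. Classical quasi-Newton methods use only its location and gradient, and it would be useful to know whether these are enough here.

**Rounding Error.** The definition of prediction uses exact equality. A practical method would require a tolerance and a corresponding error analysis.
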